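# Sketch-based Influence Maximization with Fresh Samples: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for a few nodes from which a contagion reaches as much of a network as possible. The main theorem of Cohen, Delling, Pajor, and Werneck (2014) states that their algorithm SKIM orders the nodes, in near-linear time, so that every prefix is a $(1-1/e-\epsilon)$-approximation for its size. Their analysis is now known to overlook a dependence between the sketches and the selected seeds.

We give a short, self-contained proof of the same time and approximation bounds for a modified SKIM. The modification restarts the counters whenever the sampling rate doubles, and decrements them using a fresh sample of the newly covered nodes. The error of each counter is then a martingale, and one tail bound yields both guarantees.

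A modification is needed, because the stated time bound is false for the published algorithm: it can take $\Omega(n^{7/6})$ time on a graph with $O(n)$ edges. Its approximation guarantee does hold, and we prove this too.

## 1 Introduction

A cascade in a network starts at a set of *seeds* and spreads along directed edges. Following Kempe et al. [8], we describe the possible outcomes by $\ell$ graphs on the same $n$ nodes, called *instances*. The *influence* of a seed set is the average number of nodes it reaches. The greedy algorithm repeatedly adds a node of largest marginal gain, and each prefix of its output is within a factor $1-1/e$ of the optimum for that size [9]. The obstacle to running it on large graphs is the cost of keeping the gains up to date.

Gains can be estimated by searching backwards from randomly sampled nodes, a method due to Cohen [4]. Borgs et al. [3] and Tang et al. [12] apply it to the Independent Cascade (IC) model, with a running time that grows with the number of seeds. The SKIM algorithm of Cohen, Delling, Pajor, and Werneck [5] samples only until some node has been hit $k$ times. It selects that node, deletes the samples that the node covers, and continues. Theorem 4.1 of [5] asserts that this produces a full ordering, with a guarantee for every prefix, in time

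$$O\Big(n\ell+\sum_i|E^{(i)}|+m\epsilon^{-2}\log^2 n\Big). \tag{1}$$

Here $E^{(i)}$ is the edge set of instance $i$, and $m$ is the sum over nodes of their maximum indegree across instances.

The argument in [5] treats the surviving samples as uniform samples of the residual problem. However, the residual problem was chosen by looking at them. Spaeh et al. [11] pointed out that this invalidates the analysis, and they give the closest earlier result with a complete proof. They adapt a low-adaptivity greedy algorithm, based on filtering and random prefixes, to noisy estimates, and they rebuild all sketches in each round. This takes $\tilde O(\epsilon^{-4}\sum_i|E^{(i)}|)$ time for a given number of seeds. Their framework also handles diffusion models that we do not consider. For the IC model, Seddighin [10] and Zhang [14] recently obtained near-linear time for any given number of seeds.

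**Contributions.** We prove the bound (1), together with the guarantee for all prefixes, for a variant that we call *resampled SKIM*. The whole proof is in Sections 2–4. It shows that a single invariant holds with high probability: each counter is close to a fixed multiple of its node's gain. This invariant makes each selection nearly greedy, and it also limits the number of times a node is visited. We need no cardinality estimators, filtering rounds, random prefixes, or inverted index. The running time bound holds on every execution.

We do not prove (1) for the published pseudocode, because it is false there. Section 5 gives a counterexample, and shows by a separate short argument that the approximation half of the theorem holds for the published algorithm. The main proof does not use Section 5.

The counters, reverse searches, and residual problem come from [4, 5]. Decreasing thresholds are a standard way to speed up greedy selection [1], and resampling between rounds appears in [10, 11]. Ben-Eliezer and Yogev [2] used martingales to show that sampling with fresh coins withstands an adaptive adversary. Estimating the change since a checkpoint separately is the idea behind the difference estimators of Woodruff and Zhou [13]. What we add is the observation that newly covered nodes are listed explicitly anyway. They can therefore be sampled afresh, at the same asymptotic cost as the original sample.

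## 2 Model

The input consists of instances $G^{(i)}=(V,E^{(i)})$ for $i\in[\ell]$, with $n=|V|\ge2$. Let $m=\sum_v\max_i \mathrm{InDeg}^{(i)}(v)$. We use a RAM that draws a uniform random integer in constant time. Throughout, $\epsilon\in(0,1)$ and $k=\lceil c\epsilon^{-2}\ln n\rceil$ for a sufficiently large constant $c$.

A *pair* is an element of $V\times[\ell]$. Let $R_v$ be the set of pairs $(u,i)$ such that $u$ is reachable from $v$ in $G^{(i)}$, including $u=v$. The influence of $S\subseteq V$ is $f(S)/\ell$, where

$$f(S)=\Big|\bigcup_{v\in S}R_v\Big|.$$

For $s\in[n]$, let $\mathrm{OPT}_s=\max_{|Z|\le s}f(Z)$. Every node reaches itself in every instance, so $\mathrm{OPT}_s\ge s\ell$.

Given the current seed set $S$, the pairs in $C=\bigcup_{v\in S}R_v$ are *covered*. The *gain* of $v$ is $g(v)=|R_v\setminus C|$. Each node of an optimal set contributes at most its gain outside $C$, so

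$$\mathrm{OPT}_s-f(S)\le s\max_v g(v). \tag{2}$$

## 3 Sampled Reachability Counters

Each node $v$ has an integer counter $\mathrm{size}[v]$. For a *block length* $b$, the counter is meant to track $g(v)/b$. One procedure performs both increments and decrements.

> **Update$(A,a)$**, for a list $A$ of pairs and a sign $a=\pm1$. Divide $A$ into blocks of $b$ consecutive positions, padding the last block with blanks. Draw one position uniformly from each block, using fresh randomness. For each drawn pair $(u,i)$, search backwards from $u$ in $G^{(i)}$ and add $a$ to the counter of every node visited.

The search from $(u,i)$ visits exactly the nodes $v$ with $(u,i)\in R_v$. Hence the call changes $\mathrm{size}[v]$ by $a|A\cap R_v|/b$ in expectation, and by exactly this amount if $b=1$.

A *phase* uses a fixed $b$. It begins by resetting the counters to zero and calling Update with sign $+1$ on the uncovered pairs. For this call we use a fixed array of all $n\ell$ pairs and read the covered entries as blanks. The phase then adds seeds one at a time. After each seed it calls Update with sign $-1$ on the list of newly covered pairs.

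Our only probabilistic tool is a standard martingale form of the Chernoff bound (see [7]). We include its proof.

**Lemma 3.1.** *Let $\xi_1,\xi_2,\dots$ be a bounded number of $\{0,1\}$ random variables revealed in order. Let $p_j$ be the mean of $\xi_j$ given the past, and let $a_j=\pm1$ be determined by the past. Suppose that $\sum_jp_j\le W$ always, and put $M_t=\sum_{j\le t}a_j(\xi_j-p_j)$. Then, for $0<y\le2W$,*

$$\Pr\big[\max_t|M_t|\ge y\big]\le2e^{-y^2/(4W)}.$$

*Proof.* Let $\lambda=y/(2W)\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\lambda a_j(\xi_j-p_j)}$ is at most $e^{\lambda^2p_j}$. So $\exp(\lambda M_t-\lambda^2\sum_{j\le t}p_j)$ is a nonnegative supermartingale starting at 1. Stop it when $M_t$ first reaches $y$. By Markov's inequality, this happens with probability at most $e^{-\lambda y+\lambda^2W}=e^{-y^2/(4W)}$. The same holds for $-M_t$. ∎

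**Lemma 3.2.** *Suppose that all gains are at most $4kb$ at the start of a phase. Let the seeds be chosen by any rule, which may depend on all earlier draws. With probability at least $1-2n^{1-c/128}$, after every call to Update in the phase,*

$$\big|\mathrm{size}[v]-g(v)/b\big|\le\epsilon k/2\qquad\text{for all }v. \tag{3}$$

*Proof.* Fix $v$. Let $\xi_j$ indicate that the $j$th draw of the phase yields a pair of $R_v$, and let $a_j$ be the sign of its call. The block and the sign are known before the draw, and $p_j$ is the number of pairs of $R_v$ in the block, divided by $b$. After each call we therefore have

$$\sum_ja_j\xi_j=\mathrm{size}[v]\qquad\text{and}\qquad\sum_ja_jp_j=g(v)/b.$$

Each initially uncovered pair of $R_v$ is listed once with sign $+1$ and at most once with sign $-1$. Thus $\sum_jp_j\le8k$. Apply Lemma 3.1 with $W=8k$ and $y=\epsilon k/2$, and take a union bound over $v$. ∎

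## 4 Resampled SKIM

The algorithm selects nodes of largest counter as long as that counter is at least $k$. It then halves $b$ and starts a new phase. It stops sampling when the remaining gains are too small to matter. The pseudocode is Algorithm 1.

**Algorithm 1: Resampled SKIM**

```
S ← empty list;  C ← ∅
b ← the least of 1, 2, 4, ... with 4kb ≥ nℓ
while b ≥ 1 and 4kb > ℓ/4:                     // one phase
    reset the counters to 0
    Update(uncovered pairs, +1)
    while S ≠ V:
        x ← a node outside S with largest counter
        if b > 1 and size[x] < k: leave the inner loop
        D ← R_x \ C                            // forward searches
        append x to S;  C ← C ∪ D
        Update(D, −1)
    b ← b/2
append the remaining nodes to S in any order and return S
```

To make the time bound worst-case, we add a *safeguard*: if a counter ever leaves $[-k,5k]$, jump to the last line.

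**Theorem 4.1.** *Resampled SKIM always runs in time $O(n\ell+\sum_i|E^{(i)}|+m\epsilon^{-2}\log^2n)$. With probability $1-n^{-\Omega(c)}$, its output $\sigma_1,\dots,\sigma_n$ satisfies*

$$f(\{\sigma_1,\dots,\sigma_s\})\ge(1-1/e-\epsilon)\,\mathrm{OPT}_s\qquad\text{for all }s\in[n].$$

### 4.1 Algorithm Analysis

Unless the initial $b$ is 1, every phase has $\ell/4<4kb<2n\ell$. So there are at most $\log_2n+4$ phases, whatever the value of $\ell$.

#### 4.1.1 Correctness

Ignore the safeguard for the moment. All gains are at most $n\ell\le4kb$ when the first phase starts. If (3) holds throughout a phase with $b>1$, then at its end every gain is at most

$$(k+\epsilon k/2)\,b\le4k(b/2). \tag{4}$$

This is the hypothesis of Lemma 3.2 for the next phase. By a union bound over the phases, (3) holds in all of them with probability $1-n^{-\Omega(c)}$. Call such an execution *good*.

In each phase of a good execution, a counter first rises to at most $4k+\epsilon k/2$ and then falls to no less than $-\epsilon k/2$. So the safeguard never affects a good execution.

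#### 4.1.2 Running Time

In any phase, a counter first rises and then falls. Because of the safeguard it changes $O(k)$ times, so each node is visited $O(k)$ times per phase. A visit scans the node's incoming edges in one instance. The reverse searches therefore take $O(km\log n)=O(m\epsilon^{-2}\log^2n)$ time, plus constant time per draw.

The calls with sign $+1$ make at most $\sum_b\lceil n\ell/b\rceil=O(n\ell)$ draws, since $b$ ranges over distinct powers of two. The calls with sign $-1$ make at most $n\ell$ draws, since the lists $D$ are disjoint.

Each list $D$ is found by searching forwards from $x$ in every instance and pruning at covered pairs. This is valid because everything reachable from a covered pair is covered. Each pair is expanded at most once, so these searches take $O(n\ell+\sum_i|E^{(i)}|)$ time in total, as does initialization.

Finally, keep the non-seeds in doubly linked buckets indexed by counter value, which is at most $n\ell$. Negative values can be filed under zero without affecting any selection. The highest nonempty bucket rises only at an increment, and only by one, so finding maxima takes constant amortized time per counter change or query. A reset touches only the counters that have changed. This proves the time bound.

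#### 4.1.3 Approximation Ratio

Consider a good execution and a seed $x$ selected in a phase. If $b=1$, the counters are exact and $x$ has maximum gain. Otherwise $\mathrm{size}[x]$ is at least $k$ and is largest among the non-seeds, so (3) gives

$$g(x)\ge(1-\tfrac\epsilon2)\,b\,\mathrm{size}[x]\qquad\text{and}\qquad\max_vg(v)\le(1+\tfrac\epsilon2)\,b\,\mathrm{size}[x].$$

In both cases $g(x)\ge(1-\epsilon)\max_vg(v)$.

Fix $s$, and suppose that the first $s$ nodes were all selected in phases. By (2), each of them multiplies $\mathrm{OPT}_s-f(S)$ by at most $1-(1-\epsilon)/s$. What remains is at most $e^{-(1-\epsilon)}\mathrm{OPT}_s\le(1/e+\epsilon)\mathrm{OPT}_s$.

Otherwise, the prefix of length $s$ contains the set $S$ held when the outer loop ended. A phase with $b=1$ would have selected every node, so the loop ended with $4kb\le\ell/4$. By (4), all gains were then at most $\ell/4$, and (2) gives

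$$\mathrm{OPT}_s-f(S)\le s\ell/4\le\mathrm{OPT}_s/4\le\mathrm{OPT}_s/e.$$

This completes the proof of Theorem 4.1. ∎

## 5 The Published Algorithm

We now consider SKIM as given in Algorithm 1 of [5]. Its uniform shuffle of the pairs is equivalent to giving each pair an independent uniform *rank* in $[0,1]$.

SKIM processes the pairs by increasing rank and skips the covered ones. For each pair it runs a reverse breadth-first search and increments the counters of the visited nodes. As soon as a counter reaches $k$, it aborts the search and selects that node. It then removes the contributions of all newly covered pairs, including the current one. Between searches, $\mathrm{size}[v]$ is thus the number of processed uncovered pairs in $R_v$, and it is less than $k$. Once the ranks run out, the counters equal the gains and the remaining selections are exactly greedy.

### 5.1 Approximation Ratio

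Individual selections of SKIM need not be nearly greedy, as Theorem 5.2 will show. We therefore analyze the first $s$ selections together. Together they cover up to $ks$ samples, and deviations on that scale are rare enough for a union bound over all seed sequences. A union bound of this kind is used for a fixed seed set size in [12].

**Theorem 5.1.** *With probability $1-n^{-\Omega(c)}$, for all $s\in[n]$, the first $s$ seeds of SKIM cover at least $(1-1/e-\epsilon)\,\mathrm{OPT}_s$ pairs.*

*Proof.* Let $\delta=\epsilon/2$, and let $N(A,t)$ be the number of pairs in $A$ of rank at most $t$. Fix $s$ and an optimal set $Z$, and put $Y=\bigcup_{v\in Z}R_v$. For any sequence of nodes $v_1,\dots,v_h$ with $h\le s$, define

$$D_j=R_{v_j}\setminus\bigcup_{q<j}R_{v_q},\qquad Y_j=Y\setminus\bigcup_{q<j}R_{v_q},\qquad\theta_j=\min\Big\{1,\frac{(1+\delta)ks}{|Y_j|}\Big\},$$

where $\theta_j=1$ if $Y_j$ is empty. For a fixed sequence, these do not depend on the ranks. Consider two statements:

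- (a) If $\theta_h<1$, then $N(Y_h,\theta_h)>ks$.
- (b) If $\sum_{j\le h}N(D_j,\theta_j)\ge kh$, then $\sum_{j\le h}\theta_j|D_j|\ge kh-\delta ks$.

The sets $D_j$ are disjoint. So either statement can fail only if a sum of independent indicators, with mean at most $2ks$, deviates from its mean by at least $\delta ks$. By Lemma 3.1, this has probability at most $2n^{-cs/32}$. There are at most $2n^s$ sequences. Hence, with probability $1-n^{-\Omega(c)}$, both statements hold for all $s$ and all sequences.

Now take the sequence of the first $s$ seeds. We may assume that $Y_s\neq\emptyset$, since otherwise they cover all of $Y$. Let $h$ be the number of these seeds that were selected by reaching $k$, and let $\tau_1,\dots,\tau_h$ be the ranks at which this happened.

For $j\le h$ we have $N(D_j,\tau_j)=k$. We also have $N(Y_j,\tau_j)\le ks$, because at that moment each node of $Z$ has at most $k$ processed uncovered pairs. Statement (a), applied to the first $j$ seeds, gives $\tau_j\le\theta_j$. So the hypothesis of (b) holds for the first $h$ seeds, and

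$$\sum_{j\le h}\frac{|D_j|}{|Y_j|}\ge\frac{\sum_{j\le h}\theta_j|D_j|}{(1+\delta)ks}\ge\frac{h/s-\delta}{1+\delta}\ge\frac hs-\epsilon.$$

Each later seed is exactly greedy, so $|D_j|/|Y_j|\ge1/s$ for $h<j\le s$. Thus $\sum_{j\le s}|D_j|/|Y_j|\ge1-\epsilon$.

Before seed $j$ is added, the deficit $\mathrm{OPT}_s-f(S)$ lies in $[0,|Y_j|]$. The seed reduces it by $|D_j|$, and so multiplies it by at most $1-|D_j|/|Y_j|\le e^{-|D_j|/|Y_j|}$. The final deficit is at most $e^{-(1-\epsilon)}\mathrm{OPT}_s\le(1/e+\epsilon)\mathrm{OPT}_s$. ∎

One can therefore run the published algorithm first, and switch to Algorithm 1 only if it exceeds the time bound (1). This combination also satisfies Theorem 4.1.

### 5.2 Running Time

The time analysis in [5] relies on the claim that each node receives $O(k\ln n)$ increments in expectation. This fails when other seeds keep covering a node's samples while leaving most of its gain intact. Cohen, Gribelyuk, Nelson, and Stemmer [6] describe such a *sample-and-delete* attack by an adaptive adversary on a streaming sketch. We construct a fixed graph on which SKIM carries out the attack against itself.

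**Theorem 5.2.** *Fix $c$ and $\epsilon$. For infinitely many $n$, there is a single instance with $n$ nodes and $O(n)$ edges on which, with probability $1-o(1)$, SKIM performs $\Omega(n^{7/6})$ increments. With probability $1-o(1)$ it also selects a seed whose gain is an $O(n^{-1/12})$ fraction of the maximum.*

*Proof.* Let $L$ be a large power of two and let $n=L^6$, so that $k=\Theta(\log L)$. Since $\ell=1$, we identify pairs with nodes. Put

$$\Gamma=\{q2^j:\ k\le q<2k,\ 1\le2^j\le L^4\},$$

with $q$ and $j$ integers. Consecutive elements of $\Gamma$ differ by a factor of at most $1+1/k$. All stars below are directed from the center to the leaves. A *gadget* consists of:

- a *target*, which is a star with center $w$ and $L^2$ leaves;
- a path $w''\to w'\to w$;
- for each $\gamma\in\Gamma$, $k^3$ stars with $\gamma-1$ leaves each, called *pads*;
- for each pad, a *trigger* node with edges to the pad's center and to $w''$.

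A gadget has $O(k^5L^4)$ nodes, of which $O(k^4\log L)$ are not leaves. Take $L$ disjoint gadgets, and add a *hub* with an edge to each target center. The remaining $(1-o(1))n$ nodes are *fans*, each with one edge to the hub. The graph has $O(n)$ edges.

*The ranks.* For a given gadget, let $t$ be the least rank of a target leaf. We claim that, with probability $1-o(1/L)$:

1. all non-leaf nodes of the gadget have rank above $t$; and
2. some pad of the gadget has exactly $k-1$ leaves of rank below $t$.

The first property fails with probability $O(k^4\log L)/L^2$. For the second, note that $\Pr[t<L^{-4}]\le L^{-2}$, and condition on a value $t\ge L^{-4}$. The least $\gamma\in\Gamma$ with $\gamma t\ge k-1$ exists and satisfies $\gamma t<k$. So $k-1=\lfloor\gamma t\rfloor$ is a mode of the binomial distribution $\mathrm{Bin}(\gamma-1,t)$. By Markov's inequality, at least half of this distribution lies on $\{0,\dots,2k-1\}$, so the mode has probability at least $1/(4k)$. All $k^3$ pads of this size miss it with probability at most $e^{-k^2/4}=o(1/L)$.

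Hence, with probability $1-o(1)$, both properties hold in every gadget. Assume that they do.

*The execution.* We show by induction over the ranks that each target stays uncovered until its rank $t$ is processed, and is covered in that step. As long as this holds, the only target node that can contribute to a counter is the one being processed. So the counters of the hub and the fans are at most $3<k$, and these nodes are not selected.

Before rank $t$, the only processed nodes of the gadget are pad leaves. Between searches, a trigger then has the same counter as its pad's center, and a search reaches the center first. So the only seeds in the gadget so far are pad centers, and the target is uncovered. The pad in property 2 has not been selected, and its trigger has counter $k-1$.

The search from the target leaf of rank $t$ visits $w$ at depth 1, then $w'$ and the hub at depth 2, then $w''$ and *all fans* at depth 3. None of these counters reaches $k$. At depth 4, some trigger of the gadget reaches $k$. It is selected and covers the target, which completes the induction.

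Each of the $L$ gadgets thus causes an increment at every fan. This gives $(1-o(1))nL=\Omega(n^{7/6})$ increments.

*A poor selection.* Each gadget independently has $t>L^{-2}$ with probability tending to $1/e$. By Lemma 3.1 and a union bound, two more properties hold with probability $1-o(1)$. At least $L/4$ gadgets have $t>L^{-2}$, and every pad with more than $L^{5/2}$ leaves has at least $k$ leaves of rank below $L^{-2}$.

All such pads are covered by rank $L^{-2}$. The next seed lies in a gadget, so its gain is $O(L^{5/2})$. At that moment the hub has gain at least $L^3/4$. The ratio is $O(L^{-1/2})=O(n^{-1/12})$. ∎

For this input, (1) would be $O(n\log^2n)$. The structured permutation ranks of [5] do not help, since they form a uniform permutation when $\ell=1$.

## 6 Conclusion

The bounds stated by Cohen et al. are attained at full strength once the counters are restarted in phases and decremented from fresh samples. The proof then needs one martingale tail bound and the usual greedy recurrence. The published algorithm has the stated approximation guarantee, but not the stated worst-case running time. Our counterexample is artificial and does not bear on the experiments in [5]. We have not compared the two algorithms in practice.
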